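# The Price of Not Observing Winners in Many-to-One Matching Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang and Fang showed that $M$ anonymous agents who never observe the winners can learn the optimal stable matching of a many-to-one market with $K$ arms at regret $O(\max\{K,M\}\log T/\Delta^2)$. We determine how far the coefficient can be lowered in each market. We assume unit-variance Gaussian rewards, an unknown gap $\Delta$, enough seats for all agents, and smallest capacity $s<M$. As $T\to\infty$ and then $\Delta\to0$, the best worst-case coefficient of $\log T/\Delta^2$ is exactly

$$2\max\left\{\frac{M-s}{\max\{1,s-f\}},\ M-f-c-1\right\},$$

where $f$ is the number of favorite agents and $c$ is the size of the outer closed circle that remains when they leave. If winners are observed, the coefficient is $2(M-s)/s$. Hiding the winners can therefore cost a factor of $s$, and adding seats can multiply the optimal coefficient by $M/2$. The matching algorithm is anonymous. It uses a common clock and knows $M$, the capacities and the horizon, but no arm's preferences.

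## KEYWORDS

Competing Bandits; Many-to-One Matching; Regret Lower Bounds

## 1 INTRODUCTION

A worker in an online labor market learns the value of a job by doing it, and meanwhile occupies a position that somebody else may want. The competing bandits model of Liu et al. [10] describes this conflict, with workers as agents and employers as arms. Wang et al. [13] extended it to employers with several positions.

Several positions should make learning cheaper, since their holders can take turns making room. When all agents observe the winners, this is so: Kong and Li [5] obtain regret $O(K\log T/\Delta^2)$ whenever $M\le Ks$. Zhang and Fang [15] remove winner observation and predetermined indices. Their algorithm SUBMARINE has regret $O(\max\{K,M\}\log T/\Delta^2)$, a bound in which capacities do not appear. With two arms of capacity $M/2$, the two bounds differ by a factor of order $M$.

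Earlier work does not tell us whether this difference is necessary. For one-to-one markets, Sankararaman et al. [12] prove a lower bound of $\Omega(M\log T/\Delta^2)$ under a common ranking. Kong et al. [6] achieve $O(M^2\log T/\Delta^2+K\log T/\Delta)$ with observation. Basu [1] bounds the number of unstable rounds from below in the centralized setting, and Xu et al. [14] find exact regret frontiers for centralized one-to-one markets with a common ranking. To our knowledge, no earlier lower bound separates the two feedback models.

**Contribution.** We let an arbitrary subset of the agents observe the winners. Under the assumptions of Section 2, the optimal asymptotic worst-case coefficient of $\log T/\Delta^2$ is $2\rho$, where $\rho$ is read off the influence graph of [15]. Theorem 1 is the lower bound and Theorem 2 is the upper bound. They have the following consequences.

- **The factor $M$ is necessary even with large capacities.** Under a common ranking and without observers, $\rho=M-s$. If everybody observes, $\rho=(M-s)/s$. The difference between [5] and [15] is thus inherent. It vanishes when $s=1$.
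- **It matters who observes.** Under a common ranking, showing the winners to everybody except the top $s$ agents does not lower $\rho$. Showing them to $q\ge1$ of the top $s$ divides $\rho$ by $q$.
- **More seats can mean more regret.** In a two-arm market without observers, enlarging one arm raises $\rho$ from $1$ to $M/2$.
- **The factor $K$ is asymptotically unnecessary.** For a fixed market and fixed means, our algorithm has regret at most $(2\rho/\Delta^2+2(1+\log K)/\Delta+o(1))\log T$. Indices, shared randomness and public arm preferences would not improve the coefficient $2\rho$.

## 2 PREFERENCE STRUCTURE

A *market* has a set $\mathcal M$ of $M$ agents and arms $1,\dots,K$. Arm $k$ has capacity $S_k\ge1$ and a strict ranking $\succ_k$ of the agents. We assume $\sum_kS_k\ge M$ and number the arms so that $S_1=s=\min_kS_k$. We also assume $s<M$, since otherwise nobody is ever rejected. In particular $K\ge2$.

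In each of $T$ rounds every agent pulls an arm, and arm $k$ accepts its best applicants up to its capacity. An agent $j$ accepted by $k$ receives an independent $\mathcal N(\mu_{jk},1)$ reward, with $\mu_{jk}\in(0,1]$. A rejected agent receives $0$. Each agent sees her own reward and whether she was accepted. The market also specifies a set of *observers*, who see the winners of all arms. Nobody observes in [15], and everybody does in [5].

The abstract [15] does not define its gap. We use $\Delta(\mu)=\min_{j,\,k\ne k'}|\mu_{jk}-\mu_{jk'}|$ and assume it is positive. With $m^*$ the agent-optimal stable matching and $X_j(t)$ the reward of $j$, the regret is

$$Reg^*_\mu(T,j)=T\mu_{j,m^*(j)}-\mathbb E_\mu\sum_{t\le T}X_j(t).$$

A policy may depend on the market and on $T$, but not on $\mu$ or its gap. Its worst-case rate is

$$\Lambda(\delta)=\sup_{\mu:\,\Delta(\mu)\ge\delta}\ \limsup_{T\to\infty}\ \max_j\frac{Reg^*_\mu(T,j)}{\log T}.$$

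In *deferred acceptance* (DA), each agent pulls her best arm that has not yet rejected her. DA reaches the agent-optimal stable matching whatever the order of proposals [4, 11]. Run in simultaneous rounds, it matches everybody within $MK$ rounds.

We now add observers to the influence graph of [15, 16].

**Definition 1 (Influence graph with observers).** *Let $D_k$, the first district of arm $k$, consist of its top $\min\{S_k,M\}$ agents. For $i\ne j$, there is an edge $i\to j$ if $j$ is an observer, or if $i\succ_kj$ and $j\notin D_k$ for some $k$. The ancestor set $A(j)$ consists of $j$ and all agents with a path to $j$. A set is closed if it contains the ancestors of its members.*

Let $F$ be the set of agents without incoming edges, and let $f=|F|$. These are the favorite agents, meaning those in every $D_k$, who do not observe.

**Lemma 1.**
*(a) We have $f\le s$. Every $j\notin F$ satisfies $F\subseteq A(j)$ and $|A(j)|>s$. The sets $A(j)$ with $j\notin F$ are nested.*

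*(b) If $U$ is closed, the acceptance of its members depends only on their own pulls. If moreover $U\ne\mathcal M$, then under any fixed policy the joint law of their histories depends only on their own means.*

*Proof.* (a) We have $F\subseteq D_1$. An observer $j$ has $A(j)=\mathcal M$. Any other $j\notin F$ lies outside some $D_k$, and then $F\subseteq D_k\subsetneq A(j)$. Take such a $j$ and any $i\ne j$. The lower of the two on arm $k$ is outside $D_k$, so an edge joins them and their ancestor sets are comparable.

(b) A member of $D_k$ is always accepted by $k$. For $j\in U\setminus D_k$, all agents above $j$ on $k$ belong to $U$. A closed set other than $\mathcal M$ contains no observer, so the second claim follows by induction on the rounds. ∎

Write $f+c$ for the smallest size of $A(j)$ over $j\notin F$. Then $c$ is the size of the outer closed circle of the graph without $F$, that is, of its unique source component.

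**Definition 2 (Load).** *The load of the market is*

$$\rho=\max_{U\text{ closed},\ U\ne\mathcal M}\ \frac{M-|U|}{\max\{1,s-|U|\}}-1.\tag{1}$$

The ratio counts the agents per remaining seat of arm 1, after $U$ has taken as many seats as it can without filling the arm. By Lemma 1, a closed set is either a subset of $F$ or equals $A(j)$ for some $j\notin F$. Among subsets of $F$, the best size in (1) is $\min\{f,s-1\}$. The other closed sets have more than $s$ members, so the smallest is best. Hence

$$\rho=\max\left\{\frac{M-s}{\max\{1,s-f\}},\ M-f-c-1\right\},\qquad \frac{M-s}{s}\le\rho\le M-s.\tag{2}$$

**Example 1 (Full observation).** If everybody observes, then $f=0$, $c=M$ and $\rho=(M-s)/s$.

**Example 2 (Common ranking).** Suppose that all arms share a ranking and that $q$ of the top $s$ agents observe, so that $f=s-q$. If $q=0$, then $\rho=M-s$, whoever else observes. If $q\ge1$, every $j\notin F$ has an observer among her ancestors. Then $f+c=M$ and $\rho=(M-s)/q$.

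**Example 3 (Adding seats).** Take $M=2s$ agents, no observers and two arms. Arm 1 ranks $1\succ\dots\succ2s$ and has capacity $s$. Arm 2 has the opposite ranking and capacity $s+x$, where $0\le x<s$. Then $F=\{s-x+1,\dots,s\}$. All edges between $\{1,\dots,s-x\}$ and $\{s+1,\dots,2s\}$ are present in both directions, so $f+c=M$ and $\rho=s/(s-x)$. Each added seat removes one agent's only possible rejection, and the load rises from $1$ to $M/2$.

## 3 LOWER BOUND

Holders of an arm can share the cost of other agents' exploration only if they know how long it lasts. Holders in a closed set cannot find this out. They behave as they would in an easy instance, which leaves the cost to the remaining holders.

**Theorem 1.** *Fix a market and a policy. The policy may use indices, shared randomness and all arm rankings.*

*(a) We have $\liminf_{\delta\to0}\delta^2\Lambda(\delta)\ge2\rho$.*

*(b) Suppose that $Reg^*_\mu(T,j)\le\beta\log T/\Delta(\mu)^2+\beta'\sqrt T$ for all $\mu,j,T$, where $\beta,\beta'\ge0$ may depend on the market. Then $\beta\ge\rho/8$.*

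Part (b) shows that the load cannot be hidden in a gap-free term, even one of order $\sqrt T$. In the proof, charging one agent's exploration to another follows [12]. The dependence on feedback enters through the closed set.

*Proof.* **The instances.** Let $U$ attain the maximum in (1), and let $z$ be the last agent in the ranking of arm 1. Since $A(z)=\mathcal M$, we have $z\notin U$. Choose a set $H$ of $s$ agents that contains $z$ and exactly $\min\{|U|,s-1\}$ members of $U$. Put

$$Y=H\setminus U,\qquad E=\mathcal M\setminus(U\cup H).$$

Then $|Y|=\max\{1,s-|U|\}$ and $|E|=\rho|Y|$.

Define a matching $m$ that assigns $H$ to arm 1. List the other agents from worst to best under $\succ_1$, and use them in this order to fill arm 2, then arm 3, and so on. Agent $j$ ranks $m(j)$ first and the other arms by increasing index.

Let $\gamma=1/(2K)$ and $0<\varepsilon\le\delta\le\gamma$. In the instance $\mu^\delta$, the $p$-th choice of agent $j$ has mean

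$$\begin{cases}\tfrac12-(p-1)\gamma,& j\in U,\\ \tfrac12-(p-1)\delta,& j\in E,\\ 1,& j\in Y,\ p=1,\\ (K+1-p)\delta,& j\in Y,\ p\ge2.\end{cases}$$

The gap is at least $\delta$. Since $m$ gives everybody her first choice, $m^*=m$, and no round has negative expected regret.

For $i\in E$, arm 1 is the second choice. Obtain $\nu^i$ from $\mu^\delta$ by raising her mean on arm 1 from $\frac12-\delta$ to $\frac12+\varepsilon$. The gap of $\nu^i$ is at least $\varepsilon$.

**Under $\nu^i$, the optimal stable arm of $i$ is arm 1.** Let $k_0=m(i)$ and $W=\{j:m(j)\le k_0\}$. Members of $W$ prefer arms $1,\dots,k_0$ to all others. Run DA in simultaneous rounds. Arms $1,\dots,k_0-1$ are full from the first round on.

Until some arm $k\ge k_0$ rejects an agent, members of $W$ stay within $\{1,\dots,k_0\}$ and every other agent $j$ stays at $m(j)$. Arms after $k_0$ are then within capacity, and arm $k_0$ has at most $|W|-\sum_{k<k_0}S_k\le S_{k_0}$ applicants. So no such rejection ever occurs.

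The only possible applicants to arm 1 are therefore $i$, the members of $H$, and agents with $1<m(j)<k_0$. The last group and $z$ rank below $i$. At most $s-1$ applicants rank above her, so she is never rejected.

**Agents in $E$ must explore.** Let $T_j$ count the rounds in which arm 1 accepts $j$, and put $r(\mu)=\max_jReg^*_\mu(T,j)$. The divergence between the laws of the full history under $\mu^\delta$ and $\nu^i$ is $\mathbb E_{\mu^\delta}[T_i](\delta+\varepsilon)^2/2$, by the chain rule [9, Lemma 15.1]. The Bretagnolle–Huber inequality [9, Theorem 14.2] states that $P(B)+Q(B^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for every event $B$. It gives

$$r(\mu^\delta)+r(\nu^i)\ge\frac{\varepsilon T}{2}\Big(\Pr_{\mu^\delta}[T_i>T/2]+\Pr_{\nu^i}[T_i\le T/2]\Big)\ge\frac{\varepsilon T}{4}e^{-\mathbb E_{\mu^\delta}[T_i](\delta+\varepsilon)^2/2}.\tag{3}$$

**Agents in $Y$ must pay.** Arm 1 has $|H|$ seats, so

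$$\sum_{i\in E}T_i\le\sum_{h\in H}(T-T_h).$$

For $h\in Y$, each round without arm 1 costs at least $1-K\delta$. Hence $\mathbb E_{\mu^\delta}[T-T_h]\le r(\mu^\delta)/(1-K\delta)$.

The means of $U$ do not depend on $\delta$. For $h\in H\cap U$, Lemma 1(b) therefore gives

$$\mathbb E_{\mu^\delta}[T-T_h]=\mathbb E_{\mu^\gamma}[T-T_h]\le r(\mu^\gamma)/\gamma.$$

Combining these bounds with (3) and dividing by $|Y|$ yields

$$\frac{r(\mu^\delta)}{1-K\delta}+2Ks\,r(\mu^\gamma)\ \ge\ \frac{2\rho}{(\delta+\varepsilon)^2}\,\min_{i\in E}\log\frac{\varepsilon T}{4(r(\mu^\delta)+r(\nu^i))}.\tag{4}$$

**Taking limits.** For (a), we may assume that $\Lambda$ is finite on $(0,\gamma]$, because it is nonincreasing. Divide (4) by $\log T$, let $T\to\infty$, and then let $\varepsilon\to0$. This gives

$$\frac{\Lambda(\delta)}{1-K\delta}+2Ks\,\Lambda(\gamma)\ge\frac{2\rho}{\delta^2}.$$

Multiply by $\delta^2$ and let $\delta\to0$.

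For (b), take $\delta=\varepsilon=T^{-1/4}$. The left side of (4) is at most $(\beta+o(1))\sqrt T\log T$. The right side is at least $(\rho/8-o(1))\sqrt T\log T$. ∎

## 4 ALGORITHM

We now attain the coefficient $2\rho$ with an algorithm called SEATSHARE. All agents run the same program with private randomness. They share the clock and the arm labels, and they know $M$, $T$ and the capacities. There are three phases.

- **Initialization.** Agents set up communication along the influence graph and compute a candidate matching from a few samples.
- **Verification.** Agents test the candidate. The holders of each arm take turns lending their seats.
- **Exploitation.** An agent keeps her candidate arm if all her ancestors confirm theirs. The others learn again in the remaining sub-market.

The estimate, verify and recover pattern follows [8]. Communication by collisions follows [2, 16]. The observation that the exploration schedule decides who pays is developed in [14] for a central platform.

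**Theorem 2.** *Fix a market and means $\mu$ with gap $\Delta$, and put $\Delta_{jk}=|\mu_{jk}-\mu_{j,m^*(j)}|$. Under SEATSHARE, every agent $j$ satisfies*

$$\limsup_{T\to\infty}\frac{Reg^*_\mu(T,j)}{\log T}\le\frac{2\rho}{\Delta^2}+\sum_{k:\,\mu_{jk}<\mu_{j,m^*(j)}}\frac{2}{\Delta_{jk}}\le\frac{2\rho}{\Delta^2}+\frac{2(1+\log K)}{\Delta}.$$

*Together with Theorem 1, this gives $\delta^2\Lambda(\delta)\to2\rho$ as $\delta\to0$, which is optimal.*

Throughout, $\ell=\lceil(\log T)^{1/5}\rceil$ and $N=\ell\lceil\log T\rceil$. Asymptotic notation in this section treats the market and $\mu$ as fixed.

### 4.1 Initialization

An agent *avoids* arm $k$ by pulling any other arm. She *queues* at $k$ by pulling it until she is accepted and avoiding it afterwards. If fewer than $S_k$ non-queuing agents pull $k$, then every queuing agent is accepted within $M$ rounds.

**Names.** First, everybody pulls each arm once, in the same order. This tells each agent which sets $D_k$ contain her. Each agent then draws a uniform *tag* from $\{1,\dots,\ell^2\}$.

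For an arm $k$ and $x\in\{0,\dots,\ell^2\}$, *trial* $(k,x)$ lasts $M$ rounds. Members of $D_k$ with tag $x$ avoid $k$, the other members of $D_k$ pull $k$ throughout, and everybody else queues at $k$. A *pass* runs all trials. An agent's *record* lists, for each trial in which she queues, the round of that trial in which she is accepted, if any. An observer also records the winners of arm 1 during the trials on arm 1.

The agents run one reference pass. An agent $j\notin D_k$ is accepted in trial $(k,x)$ exactly when tag $x$ occurs in $D_k$. Since she knows $S_k$, she learns whether the tags in $D_k$ are distinct. She is *faulty* if they are not distinct for some $k$ with $j\notin D_k$.

A member of $D_1$ takes her tag as her *name*. Any other agent takes $\ell^2$ plus the smallest acceptance round she recorded on arm 1. If the tags in $D_1$ are distinct, this round equals her rank on arm 1 minus $s$, so all names are distinct.

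**Flooding.** The procedure $\mathrm{Flood}(X)$ starts by marking the members of $X$ and the faulty agents. It then runs $M$ passes in which marked agents avoid the arm under trial. After each pass, an unmarked agent marks herself if her record differs from her reference record.

**Lemma 2.** *After $\mathrm{Flood}(X)$, agent $j$ is marked if and only if $A(j)$ contains a member of $X$ or a faulty agent.*

*Proof.* It suffices to show that an unmarked $j$ becomes marked in a pass exactly when she has a marked in-neighbor.

Suppose she has none. On each arm $k$ with $j\notin D_k$, all agents above her behave as in the reference pass. If she is an observer, nobody is marked at all. So her record is unchanged.

Now suppose that $i\to j$ and $i$ is marked. If $j$ is an observer, she saw $i$ win arm 1 in some reference trial on that arm, and she no longer does. Otherwise $i\succ_kj$ and $j\notin D_k$ for some $k$. If a member of $D_k$ is marked, then $j$ is accepted in trial $(k,0)$, which did not happen before. If none is marked, take a tag $x$ that occurs in $D_k$. Since $j$ is not faulty, trial $(k,x)$ frees exactly one seat, and the absence of $i$ makes her acceptance earlier. ∎

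The agents run $\mathrm{Flood}(\emptyset)$, and those left unmarked are *sound*. Sound agents form a closed set. If all tags are distinct, everybody is sound. A sound $j\notin F$ has more than $s$ ancestors, so one of them lies outside $D_1$ and is not faulty. In that case all names in the market are distinct.

To *broadcast* bit strings of a fixed length, each starting with a 1, the agents run one flood for every possible name and bit position. The set $X$ consists of the agents with that name whose bit is 1. By Lemma 2, every sound agent learns the names and strings of exactly her ancestors, without error.

**The candidate.** All agents queue $\ell^3$ times at each arm, using $M$ rounds each time, and obtain sample means $\hat\mu_{jk}$. They run DA on these estimates for $MK$ rounds and reach a matching $\hat m$.

They broadcast $\hat m(j)$, which reveals $A(j)$ to each sound $j$, and then broadcast $|A(j)|$. A sound $j$ now knows the closed set

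$$P(j)=\{i\in A(j):|A(i)|<|A(j)|\}.$$

She sets her *quota* $n_{jk}$ to zero if $k=\hat m(j)$, or if $\hat m$ fills arm $k$ with members of $P(j)$. Otherwise she sets

$$n_{jk}=\min\left\{N,\ \left\lceil\frac{2(1+\ell^{-1/2})\log T}{(\hat\mu_{jk}-\hat\mu_{j,\hat m(j)})^2}\right\rceil\right\}.$$

The quotas are broadcast too. Unsound agents have zero quotas and send arbitrary strings.

Each string has $O(\log\ell)$ bits, and a flood takes $O(\ell^2)$ rounds. Initialization therefore lasts $O(\ell^4\log\ell)=o(\log T)$ rounds.

### 4.2 Verification

Let $b=\max\{1,s-f\}$. By (2), $b\rho$ is an integer. A sound agent outside $F$ can compute $b$ and $\rho$ from the values $|A(i)|$ of her ancestors: the value $1$ occurs $f$ times, and the next smallest value is $f+c$.

For each positive quota $n_{ik}$, agent $i$ has $b$ *tokens* $(i,k,u)$, with $0\le u<b$. Tokens are bookkeeping for the holders, so $i$ herself need not know $b$.

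For each arm $k$, order the sound agents $h\notin F$ with $\hat m(h)=k$ by $|A(h)|$, breaking ties by name. In turn, each takes $b\rho$ of the untaken arm-$k$ tokens of her ancestors, or all of them if fewer remain. She chooses in order of name and then of $u$.

A holder $h$ can simulate all earlier turns. Indeed, by Lemma 1, every earlier holder $h'$ is her ancestor, and $A(h')=\{i\in A(h):|A(i)|\le|A(h')|\}$.

**Lemma 3.** *If everybody is sound and $\hat m$ fills arm $k$, then all tokens for $k$ are taken.*

*Proof.* Let $H=\hat m^{-1}(k)$, and let $h_1,\dots,h_q$ be the members of $H\setminus F$ in order.

We first show that every $i$ with $n_{ik}>0$ is an ancestor of $h_q$. If $i\in F$, then $|H\cap F|\le f-1<S_k$, so $q\ge1$ and $i\in A(h_q)$. If $i\notin F$, then some $h\in H$ lies outside $P(i)$. Since $F\subseteq P(i)$, we have $h\notin F$, and nestedness gives $A(i)\subseteq A(h)\subseteq A(h_q)$.

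Suppose that a token is left at the end. Say that $h_p$ *finishes* if no arm-$k$ token of $A(h_p)$ remains after her turn. Then $h_q$ does not finish. Let $p$ be the last index that finishes, and put $U=A(h_p)$. If there is none, put $p=0$ and $U=H\cap F$.

The set $U$ is closed. A later holder inside $U$ would also finish, so $H\setminus U=\{h_{p+1},\dots,h_q\}$. Thus $U\ne\mathcal M$, and $y=q-p$ satisfies $y\ge\max\{1,s-|U|\}$.

The tokens remaining after turn $p$ belong to agents outside $U\cup H$. By (1), their number is at most

$$b(M-|U|-y)\le b\rho y.$$

Each of the $y$ later holders fails to finish, so each takes $b\rho$ tokens. None is left, a contradiction. ∎

**Schedule.** Verification opens with $N$ rounds in which everybody pulls her arm in $\hat m$. Then comes a window of $N$ rounds for each possible name and each arm. In round $t\le n_{ik}$ of the window for her name and arm $k$, agent $i$ pulls $k$. The holder who took token $(i,k,t\bmod b)$, if any, pulls $\hat m(i)$ in that round. All other pulls follow $\hat m$.

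If everybody is sound, nobody is rejected during this schedule. At most one agent explores at a time, and by Lemma 3 she either swaps seats with a holder or uses a vacant seat.

**Test.** For $n_{jk}>0$, let $W_{jk}$ be the average reward of $j$ in her $n_{jk}$ exploration rounds, minus her average in the opening rounds. A sound agent $j$ *confirms* if, for every such $k$:

1. she was accepted in all these rounds;
2. $W_{jk}$ has the sign of $\hat\mu_{jk}-\hat\mu_{j,\hat m(j)}$;
3. $|W_{jk}|\ge\theta_{jk}:=\sqrt{2(1/n_{jk}+1/N)\log T}$.

The phase ends with $\mathrm{Flood}(X)$, where $X$ is the set of agents who do not confirm. The unmarked agents form a closed set $Z$, and all of them confirm.

### 4.3 Exploitation

Each $j\in Z$ pulls $\hat m(j)$ until the end. By Lemma 1(b), she is always accepted.

The other agents *repair*. They queue $N$ times at each arm, which gives each of them $N$ fresh samples from every arm not filled by $Z$. They discard the arms that never accepted them. They then run DA on the new sample means for $MK$ rounds and keep the resulting arms.

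### 4.4 Regret analysis

We need two facts about stable matchings. Given a matching $m$ and a set $U$, the *residual capacity* of arm $k$ is $S_k-|m^{-1}(k)\cap U|$. Arms with residual capacity zero are deleted.

**Lemma 4.** *Let $m$ be the agent-optimal stable matching for some strict agent preferences.*

*(a) If $U\subseteq V$ are closed, then $m$ restricted to $V\setminus U$ is the agent-optimal stable matching of these agents under the residual capacities left by $U$.*

*(b) In any market with enough seats, $m$ remains the agent-optimal stable matching if preferences change but each agent $j$ prefers the same set of arms to $m(j)$.*

*Proof.* (a) Run DA to completion on $U$, then add $V\setminus U$, and then add everybody else. By Lemma 1(b), no stage displaces an agent of an earlier stage. The second stage is therefore DA under the residual capacities, and its outcome is final.

(b) We use the stable improvement cycles of Erdil and Ergin [3]. Say that $j$ *desires* $k$ if she prefers it to $m(j)$. This relation is the same under both profiles, so $m$ remains stable.

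Suppose that the new optimum $m'$ differs from $m$ on a nonempty set $J$, and let $L=m'(J)$. Each $j\in J$ desires $m'(j)$, so every arm of $L$ is full under $m$. Each such arm loses at least as many agents as it gains. Hence $m(J)\subseteq L$.

For $k\in L$, let $d(k)$ be the best agent under $\succ_k$ who desires $k$. Then $d(k)\in J$, since otherwise she and $k$ would block $m'$. The map $k\mapsto m(d(k))$ thus sends $L$ into itself and has a cycle.

Move $d(k)$ to $k$ along this cycle. Occupancies are unchanged, and the movers improve under the original preferences. Anyone who still prefers some arm $k$ desired it under $m$. So $k$ is full, and she ranks below its old holders and any newcomer. The resulting matching is stable, contradicting the optimality of $m$. ∎

**Lemma 5.** *With probability $1-O(1/T)$, all agents play $m^*$ once the repair has ended.*

*Proof.* Draw independent rewards in advance for every agent, arm and round. Initialization fixes the rounds used by each test. Conditional on initialization, $W_{jk}$ computed from the rewards drawn for those rounds is Gaussian, with mean $\mu_{jk}-\mu_{j,\hat m(j)}$ and variance $1/n_{jk}+1/N$. It has the wrong sign and magnitude at least $\theta_{jk}$ with probability at most $1/T$. Exclude these at most $MK$ events.

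We show $\hat m(j)=m^*(j)$ for $j\in Z$ by induction on $|A(j)|$. The two matchings agree on $P(j)\subseteq Z$. By Lemma 4(a), their restrictions to $A(j)\setminus P(j)$ are agent-optimal stable matchings of the same residual market, for the estimated and the true preferences respectively.

Every member $i$ of that market lies in $Z$ and has $P(i)=P(j)$. She has therefore correctly compared $\hat m(i)$ with each of its other arms. Lemma 4(b) shows that the two restrictions coincide.

The repairing agents face exactly the residual market left by $Z$. Their new estimates all have error below $\Delta/2$, except with probability at most $2MKe^{-N\Delta^2/8}=O(1/T)$. By Lemma 4(a), their run of DA then reaches $m^*$. ∎

*Proof of Theorem 2.* We sum losses in mean reward, which are at most $1$ per round. Let $\mathcal P$ be the event that $|\hat\mu_{ik}-\mu_{ik}|\le1/\ell$ for all $i,k$. Then $\Pr[\mathcal P^c]\le2MKe^{-\ell/2}$. For large $T$, on $\mathcal P$ we have $\hat m=m^*$, and every positive quota satisfies

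$$n_{ik}=(2+o(1))\log T/\Delta_{ik}^2.\tag{5}$$

Let $\mathcal G\subseteq\mathcal P$ be the event that, in addition, all tags are distinct and everybody confirms. Two tags coincide with probability at most $M^2/\ell^2$. On $\mathcal P$,

$$\theta_{ik}^2\le\frac{(\Delta_{ik}+2/\ell)^2}{1+\ell^{-1/2}}+\frac2\ell,$$

so $\Delta_{ik}-\theta_{ik}=\Omega(\ell^{-1/2})$. With distinct tags, all scheduled samples are obtained and $W_{ik}$ has variance $O(1/\log T)$. A test then fails with probability at most $\exp(-\Omega(\log T/\ell))$. Hence $\Pr[\mathcal G^c]=O(\ell^{-2})$.

The following contributions to expected regret are each $o(\log T)$.

- Initialization and the final flood last $o(\log T)$ rounds.
- On $\mathcal P^c$, verification and repair last $O(\ell^2N)$ rounds. They contribute $O(\ell^2Ne^{-\ell/2})$.
- On $\mathcal P\setminus\mathcal G$, the schedule departs from $m^*$ only in the at most $MKN$ rounds in which somebody explores. Repair lasts $O(N)$ rounds. Together they contribute $O(N/\ell^2)$.
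- The rounds after repair contribute $O(1)$, by Lemma 5.

On $\mathcal G$ nobody repairs, so only the verification schedule remains. Agent $j$ takes at most $b\rho$ tokens. A token of $i$ for arm $k$ moves her for at most $\lceil n_{ik}/b\rceil$ rounds. By (5), lending her seat costs at most

$$\rho\max_{i,k}n_{ik}+b\rho\le(2\rho+o(1))\log T/\Delta^2.$$

Her own exploration of an arm $k$ worse than $m^*(j)$ costs $n_{jk}\Delta_{jk}\le(2+o(1))\log T/\Delta_{jk}$. Exploring better arms adds no regret. This proves the first inequality of the theorem. The second holds because the $p$-th arm below $m^*(j)$ has $\Delta_{jk}\ge p\Delta$. ∎

## 5 CONCLUSION

For Gaussian rewards and an unknown gap, we have found the optimal asymptotic worst-case regret coefficient of every many-to-one market with enough seats, for every set of observers. It is determined by the number of agents, the smallest capacity, and two objects that Zhang and Fang use to organize their algorithm: the favorite agents and the outer closed circle. Whenever $s\le M/2$, some rankings make the factor $M$ in their bound unavoidable.

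In one-to-one markets, algorithms with and without observation were known to reach the same order of regret [7, 16], and our formula gives $2(M-1)$ for both. With capacities, the two coefficients differ by a factor of up to $s$. Our upper bound is asymptotic in $T$ for fixed means, and we do not give a finite-horizon bound with the same leading coefficient.
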